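\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Christoffel-Darboux kernel on the singular spectrum of the Koopman operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Putinar and Mezi\'c estimate the spectral density of a unitary Koopman operator from $N$ moments, using the Christoffel-Darboux kernel of the spectral measure augmented by the Lebesgue measure. Their guarantee, an instance of the M\'at\'e-Nevai-Totik theorem, holds Lebesgue almost everywhere, and they ask what happens on the singular continuous spectrum. Assuming exact moments, we prove three sharp results. First, for every measure in the Szeg\H o class, a maximal inequality with optimal constant controls the normalized kernel on both the absolutely continuous and the singular part. Second, the M\'at\'e-Nevai-Totik limit holds almost everywhere with respect to the measure itself, singular part included, whenever the density $w$ satisfies $\log^+\log^+(1/w)\in L_1$. If this condition fails, so does the conclusion, for some rearrangement of $w$ and some singular continuous part. Third, for the augmented measure, we determine how fast the estimator diverges at almost every point of the singular part, up to a factor $(\log N)^2$. An exact integral test describes how far it can fall below the Ces\`aro estimator. In particular, it recovers both local dimensions of the spectral measure almost everywhere. We also obtain a measure violating a bound of Bessonov, who knew of no such example.
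\end{abstract}

\section{Introduction}
For an invertible measure-preserving system, the autocorrelations of an observable are the moments of a measure $\mu$ on the unit circle, a spectral measure of the Koopman operator. Korda, Putinar and Mezi\'c~\cite{KPM} analyze $\mu$ through one function $\zeta_N$, built from the Christoffel-Darboux (CD) kernel of $\mu+d\theta$. Their central result \cite[Theorems 1 and 2]{KPM} is that $\zeta_N(\theta)/N\to\mu(\{\theta\})$ everywhere and that $\zeta_N$ converges to the density of $\mu$ Lebesgue almost everywhere. The singular continuous part of $\mu$ lives on a Lebesgue null set, so on this part the two statements give only $\zeta_N=o(N)$. The behavior there is posed as an open question in \cite[Remark 2]{KPM}.

This article answers the question at almost every point with respect to $\mu$, and at every point where $\mu$ has a local dimension. We first strengthen the theorem of M\'at\'e, Nevai and Totik~\cite{MNT} on which the method rests. A short argument with Toeplitz determinants gives a maximal inequality that contains that theorem, quantifies it and extends it to the singular part. We then show that, among conditions on the distribution of the density, the exact one for this extension is the integrability of a double logarithm. Finally, we find the rate at which $\zeta_N$ diverges on the singular spectrum.

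The M\'at\'e-Nevai-Totik theorem has been localized to arcs by Findley~\cite{Findley} and Totik~\cite{Totik}, and extended to Stolz angles by Bessonov and Nicolau~\cite{BN}. The work closest to ours is that of Bessonov~\cite{Bessonov}, who proved the theorem, with a pointwise rate, by means of a local entropy function. These results all concern the absolutely continuous part. On the singular part, convergence \emph{in the mean} is classical. It is due to Szeg\H o for the Szeg\H o class and to Rakhmanov for densities positive almost everywhere; see Simon~\cite{SimonWeak}, who also proves local versions. Our counterexample shows that under Rakhmanov's hypothesis this cannot be improved to almost everywhere convergence. Bessonov \cite[Problem 1]{Bessonov} asked for which measures a certain bound on the kernel holds almost everywhere with respect to the measure, and noted that he knew of no infinitely supported measure violating it. Example~\ref{ex:bessonov} gives one.

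There is also a substantial theory at individual points with special structure, such as power-type weights~\cite{DT} or a unique tangent measure~\cite{ELW}. Dimensions of spectral measures of Jacobi matrices are related to growth of solutions in~\cite{JL}. For Koopman spectral measures, linear smoothing methods with convergence rates under local regularity assumptions are developed in~\cite{CT}. Our almost everywhere results assume nothing about the singular part.

\section{Problem statement}
We identify the unit circle with $\Tb=\mathbb R/\mathbb Z$. We write $|t|$ for the distance from $t\in\Tb$ to $0$, $|A|$ for the Lebesgue measure of a set, and $B(\theta,r)=\{t:|t-\theta|\le r\}$. All measures on $\Tb$ are finite and positive.

\subsection{The spectral measure}
Let $T$ be an invertible transformation preserving a probability measure $\nu$. The Koopman operator $Uf=f\circ T$ is unitary on $L_2(\nu)$, and the spectral measure $\mu$ of an observable $f$ is determined by
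\[
m_k=\langle U^kf,f\rangle=\int_\Tb e^{i2\pi k\theta}\,d\mu(\theta),\qquad k\in\mathbb Z .
\]
For ergodic $\nu$ the $m_k$ are time averages along almost every trajectory. We take them as known exactly. We write $\mu=\rho\,d\theta+\mu_\s$, where $\mu_\s$ is the sum of the atomic and singular continuous parts.

\subsection{Christoffel-Darboux kernel}
Let $\Pc_N=\operatorname{span}\{e^{i2\pi k\theta}:0\le k<N\}$; thus our $N$ is the $N+1$ of~\cite{KPM}. Let $\sigma=w\,d\theta+\sigma_\s$ be the Lebesgue decomposition of a measure with infinite support, and let $\Mb_N(\sigma)$ be its $N\times N$ Toeplitz moment matrix. The diagonal of the CD kernel and its normalization are
\begin{equation}\label{eq:var}
K_N^\sigma(\theta)=\max_{0\ne p\in\Pc_N}\frac{|p(\theta)|^2}{\int|p|^2\,d\sigma},\qquad \kappa_N^\sigma=\frac{K_N^\sigma}{N}.
\end{equation}
Equivalently, $K_N^\sigma=\sum_k|\varphi_k|^2$ for any basis $(\varphi_k)$ of $\Pc_N$ orthonormal in $L_2(\sigma)$. The function $K_N^\sigma$ increases with $N$ and decreases as $\sigma$ increases. The estimator of~\cite{KPM} is
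\[
\zeta_N=\frac{N}{\tilde K_N}-1\ge0,\qquad\text{where}\quad \tilde K_N=K_N^{\tilde\mu},\quad\tilde\mu=\mu+d\theta .
\]
The theorem of~\cite{MNT} states that $\kappa_N^\sigma\to1/w$ Lebesgue almost everywhere if $\log w\in L_1$ (the Szeg\H o condition). We study the stronger property
\begin{equation}\label{eq:goal}
\kappa_N^\sigma\to\frac1w\quad\text{Lebesgue-a.e.}\qquad\text{and}\qquad\kappa_N^\sigma\to0\quad\sigma_\s\text{-a.e.},
\end{equation}
and address three questions:
\begin{enumerate}
\item How large is the error in (\ref{eq:goal}), uniformly over $N\ge n$?
\item Which densities $w$ guarantee (\ref{eq:goal})?
\item How fast does $\zeta_N$ diverge on the singular spectrum?
\end{enumerate}

Three elementary facts are used repeatedly. First, for a subspace $V\subset\Pc_N$, let $K_V$ be defined by (\ref{eq:var}) with $V$ in place of $\Pc_N$, and $K_{\{0\}}=0$. An orthonormal basis adapted to $V$ shows that
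\begin{equation}\label{eq:split}
K_N^\sigma\ge K_V,\qquad\int(K_N^\sigma-K_V)\,d\sigma=\operatorname{codim}V .
\end{equation}
Second, by the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:bern}
\|p^{(d)}\|_\infty\le(2\pi N)^d\sqrt N\,\|p\|_{L_2(d\theta)},\qquad p\in\Pc_N .
\end{equation}
Third, $D_m(t)=\frac1m\sum_{k=0}^{m-1}e^{i2\pi kt}$ equals $1$ at $0$, vanishes at the other multiples of $1/m$ in $\Tb$, and satisfies
\begin{equation}\label{eq:dir}
\begin{gathered}
|D_m(t)|\le\min\Big\{1,\frac1{2m|t|}\Big\},\qquad\sum_{l=0}^{m-1}|D_m(t+l/m)|^2=1,\\
|D_m(t)|\ge\cos(\pi m|t|)\quad\text{if }m|t|\le1/2 .
\end{gathered}
\end{equation}

\section{Convergence of the CD kernel}
This section treats the first two questions, for a general measure $\sigma$.

\subsection{A maximal inequality}
Let $h_N(\sigma)=\frac1N\log\det\Mb_N(\sigma)$. By Szeg\H o's theorem (see \cite[Theorem 2.7.14]{SimonBook}), the ratios $\det\Mb_{N+1}/\det\Mb_N$, with $\det\Mb_0=1$, decrease to $\exp\int\log w\,d\theta$. Hence $h_N(\sigma)$ decreases to $\int\log w\,d\theta$. When $\log w\in L_1$ we set
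\[
\Ec_n(\sigma)=h_n(\sigma)-\int\log w\,d\theta,
\]
so that $\Ec_n(\sigma)\downarrow0$. Deviations from $1$ are measured by
\[
\Phi(x)=x-1-\log x,\qquad\Phi_+(x)=\Phi(\max\{x,1\}),\qquad\Phi_-(x)=\Phi(\min\{x,1\}).
\]

\begin{theorem}[Maximal inequality]\label{thm:max}
If $\log w\in L_1$, then for every $n\ge1$
\begin{align}
\int\sup_{N\ge n}\Phi_+(w\kappa_N^\sigma)\,d\theta+\int\sup_{N\ge n}\kappa_N^\sigma\,d\sigma_\s&\le\Ec_n(\sigma),\label{eq:max1}\\
\int\sup_{N\ge n}\Phi_-(w\kappa_N^\sigma)\,d\theta&\le\Ec_n(\sigma).\label{eq:max2}
\end{align}
In particular, (\ref{eq:goal}) holds.
\end{theorem}

\begin{proof}
For positive definite matrices, $\log\det B-\log\det A\le\operatorname{tr}A^{-1}(B-A)$. Since $\operatorname{tr}\Mb_N(\sigma')^{-1}\Mb_N(\sigma'')=\int K_N^{\sigma'}d\sigma''$, any two measures with infinite support satisfy
\begin{equation}\label{eq:concave}
h_N(\sigma'')\le h_N(\sigma')+\int\kappa_N^{\sigma'}\,d(\sigma''-\sigma').
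\end{equation}

Fix $n'\ge n$ and a Borel function $\tau:\Tb\to\{n,\dots,n'\}$, and put $\kappa(\theta)=\kappa^\sigma_{\tau(\theta)}(\theta)$. Let $g$ be a Borel function with values either in a compact subset of $(0,1]$ or in a compact subset of $[1,\infty)$. We pass from $\sigma$ to $g\sigma$ in steps, through the measures
\[
\sigma_N=\big(1+(g-1)1_{\{\tau\le N\}}\big)\sigma,\qquad n-1\le N\le n' .
\]
If $g\le1$ then $\sigma_{N-1}\le\sigma$, and if $g\ge1$ then $\sigma_{N-1}\ge\sigma$. In both cases $(g-1)\kappa_N^{\sigma_{N-1}}\le(g-1)\kappa_N^\sigma$. Hence (\ref{eq:concave}) gives
\[
h_N(\sigma_N)\le h_N(\sigma_{N-1})+\int_{\{\tau=N\}}(g-1)\kappa\,d\sigma,\qquad n\le N\le n' .
\]
For $N>n$ we have $h_N(\sigma_{N-1})\le h_{N-1}(\sigma_{N-1})$, so these inequalities telescope to
\[
\int\log(gw)\,d\theta\le h_{n'}(g\sigma)\le h_n(\sigma)+\int(g-1)\kappa\,d\sigma .
\]
Equivalently,
\begin{equation}\label{eq:dual}
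\int\big[(1-g)w\kappa+\log g\big]\,d\theta+\int(1-g)\kappa\,d\sigma_\s\le\Ec_n(\sigma).
\end{equation}
For fixed $x>0$, the expression $(1-g)x+\log g$ increases from $0$ to $\Phi(x)$ as $g$ moves from $1$ to $1/x$.

Let $Z$ be a Lebesgue null Borel set that carries $\sigma_\s$ and outside which $0<w<\infty$, and let $0<\varepsilon<1$. Choose $\tau$ so that $\kappa=\max_{n\le N\le n'}\kappa_N^\sigma$. Let $g=\varepsilon$ on $Z$, and elsewhere let $g$ be the point of $[\varepsilon,1]$ nearest to $1/(w\kappa)$. Letting $\varepsilon\to0$ and then $n'\to\infty$ in (\ref{eq:dual}) gives (\ref{eq:max1}) by monotone convergence.

For (\ref{eq:max2}), choose $\tau$ so that $\kappa=\min_{n\le N\le n'}\kappa_N^\sigma$. Let $g=1$ on $Z$, and elsewhere let $g$ be the point of $[1,1/\varepsilon]$ nearest to $1/(w\kappa)$. Then take the same limits.

The three integrands in the theorem decrease with $n$ and their integrals tend to zero. They therefore tend to zero almost everywhere, which gives (\ref{eq:goal}).
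\end{proof}

\begin{remark}
The constant $1$ in front of $\Ec_n$ is optimal for each of the three integrals and each $n$. Take $\sigma=d\theta+\varepsilon\gamma$ with $\gamma$ a singular probability measure, or $\sigma=(1+(x-1)1_A)\,d\theta$ with $|A|=\varepsilon$ and $0<x\ne1$. As $\varepsilon\to0$ we have $\Mb_n=I+O(\varepsilon)$, so $\kappa_n^\sigma=1+O(\varepsilon)$ and $h_n=\sigma(\Tb)-1+O(\varepsilon^2)$. Thus $\Ec_n\sim\varepsilon$, respectively $\Ec_n\sim\varepsilon\Phi(x)$. The term $N=n$ alone contributes as much to the corresponding integral.
\end{remark}

For the estimator $\zeta_N$ we obtain the following strengthening of \cite[Theorem 2]{KPM}.

\begin{corollary}\label{cor:zeta}
For every $\mu$, we have $\zeta_N\to\rho$ Lebesgue-a.e.\ and $\zeta_N\to\infty$ $\mu_\s$-a.e. Moreover,
\[
\int\sup_{N\ge n}\Phi\Big(\frac{1+\rho}{1+\zeta_N}\Big)d\theta+\int\sup_{N\ge n}\frac{1}{1+\zeta_N}\,d\mu_\s\le2\,\Ec_n(\tilde\mu).
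\]
If $\sum|m_k|^2<\infty$, then $\Ec_n(\tilde\mu)\le\sum_{k\ge1}\min\{1,k/n\}\,|m_k|^2$.
\end{corollary}

\begin{proof}
Only the last claim needs an argument. In that case $\tilde\mu=w\,d\theta$ with $1\le w\in L_2$. The eigenvalues of $\Mb_n(\tilde\mu)$ are $\int|p_k|^2w\,d\theta$ for some basis $(p_k)$ of $\Pc_n$ orthonormal in $L_2(d\theta)$, and $\sum_k|p_k|^2=n$. The function $\log x+x^2/2$ is convex on $[1,\infty)$. Applying Jensen's inequality to each eigenvalue and summing, we get
\[
\Ec_n(\tilde\mu)\le\frac12\Big(\int w^2d\theta-\frac1n\operatorname{tr}\Mb_n(\tilde\mu)^2\Big)=\sum_{k\ge1}\min\{1,k/n\}\,|m_k|^2.\qedhere
\]
\end{proof}

\subsection{Beyond the Szeg\H o condition}
Property (\ref{eq:goal}) persists for much smaller densities. The relevant condition has the same form as the one in Levinson's log-log theorem~\cite{Levinson}.

\begin{theorem}[Exact condition for convergence]\label{thm:loglog}
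Let $0\le w_0\in L_1$, and consider the condition
\begin{equation}\label{eq:loglog}
\int_\Tb\log^+\log^+\frac1{w_0}\,d\theta<\infty .
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{eq:loglog}) holds, then (\ref{eq:goal}) holds for every $\sigma$ whose density $w$ has the same distribution as $w_0$.
\item[(ii)] If (\ref{eq:loglog}) fails, there are a function $w$ with the same distribution as $w_0$ and a singular continuous probability measure $\sigma_\s$ such that $\sigma=w\,d\theta+\sigma_\s$ satisfies $\limsup_N\kappa_N^\sigma(\theta)=\infty$ at every point $\theta$ of the support of $\sigma_\s$.
\end{enumerate}
\end{theorem}

In part (ii) it is the singular half of (\ref{eq:goal}) that fails. We do not claim that (\ref{eq:loglog}) is needed for the other half.

To prove (i), we require the polynomials in (\ref{eq:var}) to vanish at one point of each short arc on which $\sigma$ is very small. Condition (\ref{eq:loglog}) makes the proportion of such arcs summable over dyadic scales. The remaining polynomials are handled with two standard tools: a sampling inequality of Marcinkiewicz-Zygmund type and fast decreasing polynomials (cf.~\cite{IT}). We derive the simple versions that we need.

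\begin{proof}[Proof of Theorem~\ref{thm:loglog}(i)]
\emph{Step 1: bad arcs.} Dyadic arcs are taken half-open. Let $a(t)$ be the infimum of $\sigma(I)/|I|$ over the dyadic arcs $I\ni t$, and let $u=\log^+(1/a)$. For $x>0$, the set $\{a<x\}$ is the disjoint union of the maximal dyadic arcs $J$ with $\sigma(J)<x|J|$. On at least half of each such arc we have $w<2x$. Hence
\[
\sigma(\{a<x\})\le x,\qquad|\{a<x\}|\le2\,|\{w<2x\}| .
\]
The second inequality and (\ref{eq:loglog}) give $\int\log(1+u^3)\,dt<\infty$.

Fix $0<s<\min\{1,\sigma(\Tb)\}$ and let $G=\{a\ge s\}$. Then $\sigma(\Tb\setminus G)\le s$, and $G$ is nonempty. Call a dyadic arc $I$ \emph{bad} if
\[
\sigma(I)<s|I|\exp\big(-(\dist(I,G)/|I|)^{1/3}\big).
\]
Let $b_j$ be the number of bad arcs of length $2^{-j}$. We claim that
\begin{equation}\label{eq:bad}
\sum_j2^{-j}b_j<\infty .
\end{equation}
Suppose that $t$ lies in a bad arc $I$ of length $2^{-j}$. Then $I$ is contained in the maximal dyadic arc $J\ni t$ with $\sigma(J)<s|J|$, and $J$ does not meet $G$. With $d(t)=\dist(t,\Tb\setminus J)$, we have
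\[
2^jd(t)-1\le2^j\dist(I,G)\le u(t)^3 .
\]
So $|J|^{-1}\le2^j\le(1+u(t)^3)/d(t)$, and the number of bad arcs containing $t$ is at most
\[
1+\log_2(1+u(t)^3)+\log_2(|J|/d(t)).
\]
The integral of the last term over $J$ is an absolute constant times $|J|$. Integrating over the disjoint arcs $J$ proves (\ref{eq:bad}).

\emph{Step 2: removing a subspace.} For $N\ge1$, define $j=j(N)$ by $32N\le2^j<64N$. Let $V_N\subset\Pc_N$ consist of the polynomials vanishing at the left endpoint of every bad arc of length $2^{-j}$. By (\ref{eq:split}),
\[
\int\frac{K_N^\sigma-K_{V_N}}{N}\,d\sigma\le64\cdot2^{-j}b_j .
\]
Fix $0<\varepsilon\le1$ and let $N_l=\lceil(1+\varepsilon)^l\rceil$. Each value of $j$ arises from a bounded number of indices $l$. By (\ref{eq:bad}) the above integrals are summable along $(N_l)$, and therefore
\begin{equation}\label{eq:rest}
(K^\sigma_{N_l}-K_{V_{N_l}})/N_l\to0\qquad\sigma\text{-a.e.}
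\end{equation}

\emph{Step 3: comparison with a regularized measure.} Let
\[
F=\prod_{k\ge1}D_{n_k},\qquad n_k=\lceil\varepsilon N/(2k^2)\rceil .
\]
All but finitely many factors equal $1$. We have $F(0)=1$, and $F$ has degree $\sum_k(n_k-1)<\varepsilon N$. By (\ref{eq:dir}), each factor with $k^2\le\varepsilon N|t|/2$ has modulus at most $1/2$ at $t$. Thus $|F(t)|\le2\cdot2^{-\sqrt{\varepsilon N|t|/2}}$, and
\begin{equation}\label{eq:fast}
|F(t)|^2\exp\big((64N|t|)^{1/3}\big)\le C_\varepsilon
\end{equation}
with $C_\varepsilon$ independent of $N$ and $t$.

Let $\theta\in G$, and let $p\in V_N$ satisfy $\int|p|^2d\sigma=1$. Put $q(t)=p(t)F(t-\theta)$. Then $q\in\Pc_{N'}$ with $N'=N+\lfloor\varepsilon N\rfloor\le2N$. In each dyadic arc $I$ of length $2^{-j}$ choose a point $t_I$ as follows. If $I$ is bad, take its left endpoint. Otherwise take a point with $|p(t_I)|^2\sigma(I)\le\int_I|p|^2d\sigma$. Since $\dist(I,G)\le|t_I-\theta|$, (\ref{eq:fast}) gives in both cases
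\begin{equation}\label{eq:samples}
|I|\,|q(t_I)|^2\le\frac{C_\varepsilon}{s}\int_I|p|^2d\sigma .
\end{equation}
Let $q_0$ be the step function equal to $q(t_I)$ on $I$. On $I$ we have $|q-q_0|^2\le|I|\int_I|q'|^2dt$. Hence, in the norm of $L_2(dt)$,
\[
\|q-q_0\|\le2^{-j}\|q'\|\le4\pi N2^{-j}\|q\|\le\tfrac12\|q\| .
\]
Together with (\ref{eq:samples}), this gives $\|q\|^2\le4\|q_0\|^2\le C$, where $C=4C_\varepsilon/s$. Also $|q|\le|p|$ and $q(\theta)=p(\theta)$. Writing $\sigma^\eta=\sigma+\eta\,d\theta$ for $\eta>0$, we conclude that
\begin{equation}\label{eq:compare}
K_{V_N}\le(1+C\eta)\,K_{N'}^{\sigma^\eta}\qquad\text{on }G .
\end{equation}

\emph{Step 4: conclusion.} By Theorem~\ref{thm:max}, $\kappa_N^{\sigma^\eta}$ tends to $1/(w+\eta)$ Lebesgue-a.e.\ and to $0$ $\sigma_\s$-a.e. By (\ref{eq:rest}), (\ref{eq:compare}) and the monotonicity properties of the kernel, $\sigma$-a.e.\ on $G$ we have
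\[
\lim_N\kappa_N^{\sigma^\eta}\le\liminf_N\kappa_N^\sigma\le\limsup_N\kappa_N^\sigma\le(1+\varepsilon)^2(1+C\eta)\lim_N\kappa_N^{\sigma^\eta}.
\]
Let $\eta$, then $\varepsilon$, then $s$ tend to zero along sequences. This gives the limits in (\ref{eq:goal}) at $\sigma$-almost every point. Since (\ref{eq:loglog}) forces $w>0$ a.e., every $\sigma$-null set is Lebesgue null.
\end{proof}

\subsection{Necessity of the double logarithmic condition}
The counterexample is assembled from the following blocks. A block consists of about $L$ layers of atoms, each of which is resolved by the kernel at a different degree.

\begin{lemma}\label{lem:block}
Let $0<\eta\le1$ and $A\ge1$. There is $L_0(\eta,A)$ with the following property. For every integer $L\ge L_0$ and every arc $H$ with $2^{-L}\le|H|\le1/2$, there is a finitely supported measure $\gamma$ on $H$, of mass at least $\eta L|H|/30$, such that each atom $a$ of $\gamma$ admits $N\ge L$ and $p\in\Pc_N$ with $p(a)=1$ and
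\begin{equation}\label{eq:block}
\int|p|^2d\gamma+\exp(-e^{3L})\sup_\Tb|p|^2+A\sup_{\Tb\setminus H}|p|^2\le\frac{3\eta}{N}.
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $L$ is large in terms of $\eta$ and $A$. Put
\[
b=\exp(-4^L),\qquad m=\lceil b^{-11}\rceil,\qquad N_j=2^{j+3}m .
\]
For a finite, possibly empty, word $\omega$ in the letters $1,2$, let $|\omega|$ be its length and let $x_\omega=\sum_{k\le|\omega|}\omega_kb^k$. For distinct words, let $v(\omega,\xi)$ be one plus the length of their longest common prefix. Then $|x_\omega-x_\xi|$ lies between $\frac12b^{v(\omega,\xi)}$ and $3b^{v(\omega,\xi)}$, so
\begin{equation}\label{eq:chord}
2b^{v(\omega,\xi)}\le|e^{i2\pi x_\omega}-e^{i2\pi x_\xi}|\le20\,b^{v(\omega,\xi)} .
\end{equation}

Let $\Gamma$ be the set of multiples of $1/m$ in the arc of length $2|H|/5$ concentric with $H$. It has at least $m|H|/3$ elements. Define
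\[
\gamma=\sum_{c\in\Gamma}\ \sum_{j=2}^L\ \sum_{|\omega|=j}\frac{\eta}{N_j}\,\delta_{c+x_\omega/m}.
\]
Each pair $(c,j)$ contributes mass $\eta/(8m)$, so the total mass is at least $\eta L|H|/30$. All atoms are at distance at least $|H|/4$ from $\Tb\setminus H$.

Fix an atom $a=c+x_\omega/m$ with $|\omega|=j$. Let $W$ be the set of words of length at most $j+1$ other than $\omega$, so that $\#W<2^{j+2}$. Put
\[
Q(x)=\prod_{\xi\in W}\frac{e^{i2\pi x}-e^{i2\pi x_\xi}}{e^{i2\pi x_\omega}-e^{i2\pi x_\xi}},\qquad p(t)=Q(mt)\,D_m(t-a)^{2^j}.
\]
Then $p\in\Pc_{N_j}$ and $p(a)=1$. We verify (\ref{eq:block}) with $N=N_j$.

Let $S=\sum_{\xi\in W}v(\omega,\xi)$. By symmetry, $S$ is the same for all words $\omega$ of length $j$. Fewer than $2^{j+2-k}$ words of $W$ share a prefix of length $k$ with $\omega$, so $S\le2^{j+3}$. By (\ref{eq:chord}), $|Q|\le b^{-S}\le b^{-8\cdot2^j}$ on $\mathbb R$. Therefore
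\[
\exp(-e^{3L})\sup_\Tb|p|^2\le\exp(16\cdot8^L-e^{3L})\le b^{16}.
\]
For $t\notin H$ we have $|D_m(t-a)|\le2/(m|H|)\le b^{10}$, so $|p(t)|^2\le b^{4\cdot2^j}\le b^{16}$. The last two terms in (\ref{eq:block}) thus sum to at most $(1+A)b^{16}\le b^{12}\le\eta/N_j$.

It remains to estimate $\int|p|^2d\gamma$. The atom $a$ contributes $\eta/N_j$. At every other atom whose word has length at most $j+1$, one of the two factors of $p$ vanishes. Now let $y$ be a word of length at least $j+2$, and let $y'$ and $y''$ be its prefixes of lengths $j$ and $j+1$. Then
\[
v(y,y')=j+1,\qquad v(y,y'')=v(y',y'')+1,
\]
and $v(y,\xi)=v(y',\xi)$ for all other words $\xi$ of length at most $j+1$. So the sum of $v(y,\xi)$ over all words of length at most $j+1$ equals $S+j+2$. Since $v(y,\omega)\le j+1$, the sum over $W$ is at least $S+1$. By (\ref{eq:chord}), $|Q(x_y)|\le10^{\#W}b$. Summing over $\Gamma$ with the identity in (\ref{eq:dir}), and then over $y$, we find that these atoms contribute at most
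\[
100^{\#W}b^2\,\frac{L\eta}{8m}=100^{\#W}b^2L2^j\,\frac{\eta}{N_j}\le\frac\eta{N_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}(ii)]
There are disjoint measurable sets $E_L$, $L\ge1$, such that
\[
w_0\le\exp(-e^{3L})\ \text{ on }E_L,\qquad\sum_LL|E_L|=\infty .
\]
If $w_0>0$ a.e., take $E_L=\{e^{3L}\le\log(1/w_0)<e^{3L+3}\}$. Otherwise take subsets of $\{w_0=0\}$ with measures proportional to $L^{-2}$. We discard the indices with $|E_L|<2^{-L}$; the series still diverges. Put $A=1+\int w_0\,d\theta$.

\emph{The singular part.} We construct finitely supported probability measures $\sigma_r$ and numbers $\varepsilon_r>0$, starting from $\sigma_0=\delta_0$ and $\varepsilon_0=1/4$.

At step $r\ge1$, assign to each atom $c$ of $\sigma_{r-1}$ a finite set of indices $L\ge\max\{r,L_0(1/r,A)\}$ with $\sum L|E_L|\ge30r$. No index is used twice in the whole construction. For these indices choose arcs $H_L\subset B(c,\varepsilon_{r-1}/2)$ with $|H_L|=|E_L|$, so that all arcs of step $r$ are disjoint. This is possible with sufficiently large indices, because $\sum L|E_L|=\infty$ and $\sum|E_L|\le1$.

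Apply Lemma~\ref{lem:block} to each of these arcs, with $\eta=1/r$. The measures obtained near $c$ have total mass at least $1$. Multiply them by a common factor, at most $1$, so that their total mass becomes $\sigma_{r-1}(\{c\})$. Let $\sigma_r$ be the sum over all $c$. By (\ref{eq:block}), each atom $a$ of $\sigma_r$, lying in an arc $H_L$ of step $r$, has a polynomial $p\in\Pc_N$ with $N\ge r$, $p(a)=1$ and
\begin{equation}\label{eq:cert}
\int|p|^2d\sigma_r+\exp(-e^{3L})\sup_\Tb|p|^2+(A-1)\sup_{\Tb\setminus H_L}|p|^2\le\frac3{rN}.
\end{equation}
Choose $\varepsilon_r\le\varepsilon_{r-1}/2$ so small that the closed $\varepsilon_r$-neighborhood of $\operatorname{supp}\sigma_r$ has Lebesgue measure at most $1/r$, and that each of these finitely many pairs $(p,N)$ satisfies
\begin{equation}\label{eq:osc}
\big||p(t)|^2-|p(t')|^2\big|\le\frac1{2rN}\qquad\text{whenever }|t-t'|\le\varepsilon_r .
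\end{equation}

The passage from $\sigma_r$ to $\sigma_{r+1}$ moves mass by at most $\varepsilon_r/2$. Hence $\sigma_r$ converges weakly to a probability measure $\sigma_\s$, which arises from $\sigma_r$ by moving mass by at most $\sum_{k\ge r}\varepsilon_k/2\le\varepsilon_r$. In particular, $\operatorname{supp}\sigma_\s$ has Lebesgue measure zero.

\emph{The density.} For each index $L$ that was used, let $H_L'=H_L\setminus\bigcup_{L'>L}H_{L'}$. These sets are disjoint. Since $\sum|H_L|<\infty$, almost every point of $H_L$ belongs to $H'_{L'}$ for some $L'\ge L$. Measurable subsets of $\Tb$ of equal Lebesgue measure are isomorphic modulo null sets. As $|H_L'|\le|E_L|$, there is thus a measure-preserving map $R$ of $\Tb$ that sends each $H'_L$ into $E_L$, modulo null sets. Put $w=w_0\circ R$. Then $w$ has the distribution of $w_0$, and $w\le\exp(-e^{3L})$ a.e.\ on each $H_L$.

Let $\theta\in\operatorname{supp}\sigma_\s$ and $r\ge1$. Choose an atom of $\sigma_r$ within $\varepsilon_r$ of $\theta$, with its pair $(p,N)$. By (\ref{eq:cert}) and (\ref{eq:osc}), $\int|p|^2d\sigma\le4/(rN)$ and $|p(\theta)|^2\ge1/2$. It follows that $\sigma(\{\theta\})\le8/r$ and $\kappa_N^\sigma(\theta)\ge r/8$, where $N\ge r$. As $r$ is arbitrary, $\sigma_\s$ has no atoms and $\limsup_N\kappa_N^\sigma(\theta)=\infty$.
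\end{proof}

\section{Growth of $\zeta_N$ on the singular spectrum}
We return to $\tilde\mu=\mu+d\theta$ and to the third question. The natural benchmarks for $\zeta_N$ are the Ces\`aro estimator, also used in~\cite{KPM}, and a smoothed local mass:
\[
\rho_N^{\mathrm{CS}}(\theta)=N\!\int|D_N(t-\theta)|^2d\mu(t),\qquad S_N(\theta)=\int\min\{1,(N|t-\theta|)^{-2}\}\,d\tilde\mu(t).
\]
Testing (\ref{eq:var}) with $D_N(\cdot-\theta)$ and using (\ref{eq:dir}), we get at every point
\begin{equation}\label{eq:chain}
\max\Big\{\frac1{\tilde K_N(\theta)},\ \frac14\,\mu\Big(B\big(\theta,\tfrac1{3N}\big)\Big)\Big\}\le\frac{1+\rho_N^{\mathrm{CS}}(\theta)}N\le S_N(\theta).
\end{equation}
In particular $\zeta_N\le\rho_N^{\mathrm{CS}}$. The problem is to bound $\zeta_N$ from below.

\subsection{An integral test}

\begin{theorem}[Growth law]\label{thm:growth}
Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing, and consider the series
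\begin{equation}\label{eq:series}
\sum_{N\ge16}\frac{\log N}{N(\log\log N)^2\,\psi(N)}.
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{eq:series}) converges, then for every $\mu$ we have $S_N\tilde K_N=o(\psi(N))$ $\tilde\mu$-a.e.
\item[(ii)] If (\ref{eq:series}) diverges, there is a singular continuous probability measure $\mu$ such that
\[
\limsup_{N\to\infty}\frac{\mu\big(B(\theta,\frac1{3N})\big)\,\tilde K_N(\theta)}{\psi(N)}=\infty\qquad\text{for $\mu$-a.e. }\theta .
\]
\end{enumerate}
Consequently, the bound $(1+\rho_N^{\mathrm{CS}})/(1+\zeta_N)=O(\psi(N))$ holds $\mu$-a.e.\ for every $\mu$ if and only if (\ref{eq:series}) converges.
\end{theorem}

For instance, $\psi(N)\sim(\log N)^2$ falls under (i), while $\psi(N)\sim(\log N)^2/\log\log N$ falls under (ii).

\begin{proof}
The last claim follows from (i), (ii) and (\ref{eq:chain}). We begin with two observations.

First, let $N_j$ be integers comparable to $(j!)^\beta$, with $\beta>0$ fixed. For large $j$, the sum of $\log N/(N(\log\log N)^2)$ over $N_j\le N<N_{j+1}$ is comparable to $j$. Since $\psi$ is monotone,
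\begin{equation}\label{eq:cond}
\text{(\ref{eq:series}) converges}\iff\sum_j\frac{j}{\psi(N_j)}<\infty .
\end{equation}
Second, if $\Tb$ is partitioned into at most $2N$ equal arcs $I$, then
\begin{equation}\label{eq:cover}
\sum_I\sup_IS_N\le\Big(3+2\sum_{k\ge1}\frac4{k^2}\Big)\tilde\mu(\Tb)\le17\,\tilde\mu(\Tb).
\end{equation}

\emph{Proof of (i).} Let $N_j=\lceil\sqrt{j!}\,\rceil$, and let $I$ be an arc of length $1/N_j$. Let $V\subset\Pc_{N_{j+1}}$ consist of the polynomials with a zero of order at least $j$ at the midpoint of $I$. Its codimension is at most $j$. By Taylor's formula, (\ref{eq:bern}) and $\tilde\mu\ge d\theta$, on $I$ we have
\[
K_V\le\frac{N_{j+1}\,(\pi N_{j+1}/N_j)^{2j}}{(j!)^2}=(j!)^{-1/2+o(1)} .
\]
So (\ref{eq:split}) gives $\int_I\tilde K_{N_{j+1}}d\tilde\mu\le j+1$ for large $j$, uniformly in $I$. For $N_j\le N\le N_{j+1}$ we have $S_N\tilde K_N\le S_{N_j}\tilde K_{N_{j+1}}$. Summing over a partition into $N_j$ equal arcs and using (\ref{eq:cover}), we obtain
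\[
\int\max_{N_j\le N\le N_{j+1}}\frac{S_N\tilde K_N}{\psi(N)}\,d\tilde\mu\le\frac{17(j+1)\,\tilde\mu(\Tb)}{\psi(N_j)} .
\]
The right side is summable by (\ref{eq:cond}), so the integrand tends to zero $\tilde\mu$-a.e.

\emph{Proof of (ii): the measure.} For $j\ge2$ put
\[
r_j=(j!)^{-8},\qquad N_j=(j!)^8/8+1 .
\]
By (\ref{eq:cond}) there are positive $\varepsilon_j\to0$ such that the numbers $q_j=\varepsilon_jj/\psi(N_j)$ have infinite sum. Let
\[
\pi_j=\min\{1/2,\max\{j^{-2},q_j\}\},\qquad\mathcal J=\{j:q_j\ge j^{-2}\}.
\]
Then $\sum_{j\in\mathcal J}\pi_j=\infty$, and $\pi_j\le q_j$ for $j\in\mathcal J$.

We construct nested intervals, those of generation $j$ having half-length $r_j$. Generation $2$ consists of $[-r_2,r_2]$. An interval of generation $j$ with center $c$ has $j+1$ children, centered at $c+r_jx_k$, where
\[
x_k=\cos\frac{(2k+1)\pi}{2j+2},\qquad0\le k\le j,
\]
are the Chebyshev nodes. These nodes are at distance at least $\frac12(j+1)^{-2}$ from $\pm1$ and at least $4(j+1)^{-2}$ from each other. So the children lie inside their parent and are at distance at least $r_j(j+1)^{-2}=(j+1)^6r_{j+1}$ from each other. By induction, distinct intervals of generation $j$ are at distance at least $j^6r_j$.

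Define the probability measure $\mu$ by dividing the mass of each interval of generation $j$ as follows. The child $k=0$ receives the fraction $1-\pi_j$. Each of the other children, which we call \emph{light}, receives the fraction $\pi_j/j$. The total length of generation $j$ is $j!\,r_j\to0$, and $\prod(1-\pi_j)=0$, so $\mu$ is singular continuous. All fractions at generation $j$ are at least $j^{-3}$. Hence a child $I'$ of an interval $I$ of generation $j$ satisfies
\begin{equation}\label{eq:mass}
\mu(I')\ge j^{-3}\mu(I),\qquad\mu(I')\ge(j!)^{-3}.
\end{equation}

\emph{Proof of (ii): the kernel resolves the children.} We claim that, for all large $j$ and all such $I'$,
\begin{equation}\label{eq:resolve}
\tilde K_{N_j}\ge\frac1{2\mu(I')}\qquad\text{on }I' .
\end{equation}
Let $c$ be the center of $I$ and $c+r_jx_k$ that of $I'$. In terms of the Chebyshev polynomials $T_l$, the Lagrange polynomial of the node $x_k$ is
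\[
\ell(x)=\frac1{j+1}\Big(1+2\sum_{l=1}^jT_l(x_k)T_l(x)\Big).
\]
Hence $|\ell'|\le2j^2$ on $[-1,1]$, and $|\ell(x)|\le2\max\{1,2|x|\}^j$ on $\mathbb R$. Let $m=(j!)^8/(16j)$, which is an integer, and put
\[
x(t)=\frac{\sin2\pi(t-c)}{2\pi r_j},\qquad p(t)=e^{i2\pi jt}\,\ell(x(t))\,D_m(t-c)^{2j}.
\]
The frequencies of $p$ lie between $0$ and $2jm$, so $p\in\Pc_{N_j}$.

On the child centered at $c+r_jx_l$ we have $|x(t)|\le1$ and $|x(t)-x_l|\le j^{-8}+7r_j^2\le2j^{-8}$ for large $j$. On $I$ we have $|D_m(t-c)|^{2j}\ge\cos^{2j}(\pi/(16j))\to1$. Thus $|p|=1+o(1)$ uniformly on $I'$, and $|p|\le4j^{-6}$ on the other children of $I$. By (\ref{eq:mass}),
\[
\int_I|p|^2d\mu=(1+o(1))\,\mu(I').
\]
For arbitrary $t\in\Tb$ put $y=|t-c|/r_j$. Then $|x(t)|\le y$ and $|D_m(t-c)|\le\min\{1,8j/y\}$, so
\[
|p(t)|\le2(16j)^j\min\{1,8j/y\}^j .
\]
The other intervals of generation $j$ lie in $\{y\ge j^6\}$. Therefore
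\begin{gather*}
\int_{\Tb\setminus I}|p|^2d\mu\le4(128j^{-4})^{2j}=(j!)^{-8+o(1)},\\
\int_\Tb|p|^2dt\le128j\,(16j)^{2j}r_j=(j!)^{-6+o(1)} .
\end{gather*}
Both are $o(\mu(I'))$ by (\ref{eq:mass}). Now (\ref{eq:var}) gives (\ref{eq:resolve}).

Under $\mu$, the successive choices of a child are independent. By the second Borel-Cantelli lemma, for $\mu$-a.e.\ $\theta$ there are infinitely many $j\in\mathcal J$ for which $\theta$ lies in a light child $I'$ of an interval $I$ of generation $j$. Since $2r_jN_j\le1/3$, we have $I\subset B(\theta,\frac1{3N_j})$. For large such $j$, (\ref{eq:resolve}) gives
\[
\mu\Big(B\big(\theta,\tfrac1{3N_j}\big)\Big)\tilde K_{N_j}(\theta)\ge\frac{\mu(I)}{2\mu(I')}=\frac j{2\pi_j}\ge\frac{\psi(N_j)}{2\varepsilon_j}.\qedhere
\]
\end{proof}

\begin{remark}
Every atomless measure on $\Tb$ is the spectral measure of an observable of an ergodic Gaussian system; see \cite[Ch.~14]{CFS}. So the test remains exact within the class of Koopman spectral measures of ergodic systems.
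\end{remark}

\subsection{Recovery of local dimensions}
Let $\underline d(\theta)$ and $\overline d(\theta)$ be the lower and upper limits of $\log\mu(B(\theta,r))/\log r$ as $r\to0$. We recall that $\overline d\le1$ $\mu$-a.e. The $\mu$-essential suprema of $\underline d$ and $\overline d$ are the smallest Hausdorff and packing dimensions, respectively, of a Borel set carrying $\mu$ \cite[Ch.~10]{Falconer}. Both can be read off from $\zeta_N$.

\begin{corollary}\label{cor:dim}
For every $\mu$ and $\mu$-a.e.\ $\theta$, all sufficiently large $N$ satisfy
\begin{equation}\label{eq:twosided}
\frac1{(\log N)^{2}}\le\frac{1+\zeta_N(\theta)}{2+N\mu(B(\theta,1/N))}\le(\log N)^2 .
\end{equation}
In particular, for $\mu$-a.e.\ $\theta$,
\[
\limsup_{N\to\infty}\frac{\log(1+\zeta_N(\theta))}{\log N}=1-\underline d(\theta),\qquad\liminf_{N\to\infty}\frac{\log(1+\zeta_N(\theta))}{\log N}=1-\overline d(\theta).
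\]
\end{corollary}

\begin{proof}
The ratio in (\ref{eq:twosided}) is the reciprocal of $\tilde K_N(\theta)\,\tilde\mu(B(\theta,1/N))$. Since $\tilde\mu(B(\theta,1/N))\le S_N(\theta)$, the lower bound follows from Theorem~\ref{thm:growth}(i).

For the upper bound, let $I_l(\theta)$ be the dyadic arc of length $2^{-l-1}$ containing $\theta$. If $2^l\le N\le2^{l+1}$, then by (\ref{eq:chain}) the ratio is at most $S_{2^l}(\theta)/\tilde\mu(I_l(\theta))$. By (\ref{eq:cover}), this function has $\tilde\mu$-integral at most $17\tilde\mu(\Tb)$. Dividing by $l^2$ and summing over $l$ shows that it is $o(l^2)$ almost everywhere. The last claim follows by taking logarithms.
\end{proof}

At points where $\mu$ scales regularly, no exceptional set is needed.

\begin{theorem}[Individual points]\label{thm:point}
Let $\mu$ be any measure and let $\theta\in\Tb$.
\begin{enumerate}
\item[(i)] If $\mu(B(\theta,r))/r\to\infty$ as $r\to0$, then $\zeta_N(\theta)\to\infty$.
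\item[(ii)] If $\underline d(\theta)=\overline d(\theta)=\alpha$, then $1+\zeta_N(\theta)=N^{\max\{1-\alpha,0\}+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=1/\tilde K_N(\theta)=(1+\zeta_N(\theta))/N$, so that $1/N\le\lambda\le\tilde\mu(\Tb)$. Take $p\in\Pc_N$ with $p(\theta)=1$ and $\int|p|^2d\tilde\mu=\lambda$. By (\ref{eq:bern}), $|p|\ge1/2$ on $B(\theta,r)$ with $r=(4\pi N\sqrt{N\lambda})^{-1}$. Hence
\begin{equation}\label{eq:ball}
\mu(B(\theta,r))\le4\lambda=16\pi r\,(1+\zeta_N(\theta))^{3/2}.
\end{equation}
Since $r\to0$, this proves (i).

For (ii), suppose that $\tilde\mu(B(\theta,s))=O(s^\beta)$ for some $\beta\in[0,1]$. Summation over dyadic annuli then gives $S_N(\theta)=O(N^{-\beta})$. Thus $\lambda\le N^{-\min\{\alpha,1\}+o(1)}$ by (\ref{eq:chain}). The reverse inequality is trivial for $\alpha\ge1$. For $\alpha=0$ it follows from (\ref{eq:ball}), because $r\ge cN^{-3/2}$ with $c>0$.

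Let $0<\alpha<1$. Fix $\varepsilon>0$ and an integer $d>1/\varepsilon$, and put $s_k=N^{-1-\varepsilon-k\varepsilon/(2d)}$. For $0\le k<d$ and large $N$, the annulus $\{s_{2k+1}<|t-\theta|\le s_{2k}\}$ has $\mu$-measure $s_{2k}^{\alpha+o(1)}\ge N^{-\alpha(1+2\varepsilon)}$. It therefore contains a point $t_k$ with $|p(t_k)|^2\le\lambda N^{\alpha(1+2\varepsilon)}$.

For large $N$ we have $|t_{k+1}-\theta|\le\frac12|t_k-\theta|$, and hence $|t_l-\theta|\le2|t_l-t_k|$ for $l\ne k$. The Lagrange polynomials of the nodes $t_0,\dots,t_{d-1}$ are thus bounded by $2^d$ at $\theta$. Interpolating $p$ at these nodes, and bounding the remainder with (\ref{eq:bern}), we get
\[
1=|p(\theta)|\le d\,2^d\big(\lambda N^{\alpha(1+2\varepsilon)}\big)^{1/2}+(2\pi)^d\sqrt{N\lambda}\;N^{-\varepsilon d}.
\]
The last term tends to zero. So $\lambda\ge c_\varepsilon N^{-\alpha(1+2\varepsilon)}$ for large $N$, and $\varepsilon$ is arbitrary.
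\end{proof}

\section{Examples}

\begin{example}[Cantor spectrum]
The measure in \cite[Example 2]{KPM} is the sum of the Cantor measure, a bounded density and finitely many atoms. The computations there show $\zeta_N$ diverging at different rates at the atoms and on the Cantor set. At every point $\theta$ of the Cantor set that is not an atom, $\mu(B(\theta,r))$ is comparable to $r^{\log2/\log3}$ for small $r$. By Theorem~\ref{thm:point}, at all such points
\[
\zeta_N(\theta)=N^{1-\log2/\log3+o(1)},\qquad1-\log2/\log3\approx0.369,
\]
whereas the growth at the atoms is linear.
\end{example}

\begin{example}[Slow decay of correlations]
Suppose that $|m_k|=O(k^{-\beta})$ with $1/2<\beta<1$. The density $\rho$ may then be unbounded. Nevertheless, Corollary~\ref{cor:zeta} gives
\[
\int\sup_{N\ge n}\Phi\Big(\frac{1+\rho}{1+\zeta_N}\Big)d\theta=O(n^{1-2\beta}).
\]
Thus, for $0<\varepsilon<1$, the ratios $(1+\rho)/(1+\zeta_N)$ with $N\ge n$ are simultaneously within $\varepsilon$ of $1$, outside a set of measure $O(\varepsilon^{-2}n^{1-2\beta})$.
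\end{example}

\begin{example}[Bessonov's bound]\label{ex:bessonov}
For a probability measure $\sigma$, let $P_N(\theta)$ be its Poisson integral at $(1-1/N)e^{i2\pi\theta}$. Problem 1 of~\cite{Bessonov} asks for which $\sigma$ one has
\begin{equation}\label{eq:bess}
\sup_NP_N(\theta)\,\kappa_N^\sigma(\theta)<\infty\qquad\text{for $\sigma$-a.e. }\theta .
\end{equation}
It is shown there that (\ref{eq:bess}) holds for Szeg\H o measures with purely atomic singular part. Take $\mu$ from Theorem~\ref{thm:growth}(ii), and let $\sigma=\tilde\mu/2$. The quantity $P_N$ is comparable to $NS_N$, so $P_N\kappa_N^\sigma$ is comparable to $S_N\tilde K_N$. Hence the supremum in (\ref{eq:bess}) is infinite $\sigma_\s$-a.e., although $\sigma$ has constant density $1/2$. This does not give the full description that Bessonov asks for. For measures with density bounded below, however, Theorem~\ref{thm:growth} determines exactly which growth bounds on $P_N\kappa_N^\sigma$ always hold $\sigma$-a.e.
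\end{example}

\section{Conclusion}
The convergence of the normalized CD kernel extends to almost every point of the singular part of a measure. In the Szeg\H o class it is governed by a sharp maximal inequality. Beyond that class, the exact condition on the distribution of the density is (\ref{eq:loglog}). For the estimator of~\cite{KPM}, the divergence on the singular spectrum follows the local mass of $\mu$ up to logarithmic factors at $\mu$-almost every point. The same function $\zeta_N$ therefore yields the atoms, the density and the local dimensions of the spectral measure. All of these results assume exact moments; how $N$ should be coupled to the length of a finite trajectory is not addressed here.

\end{document}
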